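# Optimal Risk Certificates by Transportation with an Untrusted Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpest generalization bounds rest on chaining, and involve priors and metrics that one usually cannot evaluate. The Rademacher complexity can be estimated by fitting random labels, but the estimate is safe only if the optimizer is accurate. We give a PAC-Bayesian transportation bound for an arbitrary deterministic predictor, computed by retraining a black-box learner on noisy copies of the predictor's own outputs. The bound is valid whatever the learner does. Suppose the learner minimizes the absolute loss over a class, convex or not, that contains the predictor. Then $O(\ln n)$ training runs and $\tilde O(\sqrt n)$ unlabeled inputs give a bound whose expectation is within an absolute constant of the Rademacher bound. At confidence $1-1/n$, both budgets are of optimal order. With $T$ runs the best possible factor is $n^{\Theta(1/T)}$, up to constants.

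## 1 INTRODUCTION

A predictor $f$ has been fitted to a sample $S$ of size $n$. We want a *certificate*: a number $B$, computed from the data, such that with high probability
$$\Delta_S(f):=r(f)-\hat r_S(f)\le B,$$
where $r$ and $\hat r_S$ are the true and empirical risks.

Miyaguchi (2019) proposed to obtain certificates by transportation. One moves along a flow from a noisy predictor to $f$, paying at each instant a velocity times the square root of a Kullback–Leibler (KL) divergence. This has two attractions.

- **(A1)** It reaches deterministic predictors, at which the usual PAC-Bayesian bound is typically infinite.
- **(A2)** Like chaining, it uses every scale of approximation.

That paper left open which flow is optimal, and whether such a flow can be approximated from empirical quantities. Two general difficulties lie behind these questions.

- **(I1)** *Sharp bounds are hard to evaluate.* Chaining bounds need a good prior, the mass it gives to small balls, and distances under the unknown distribution. Estimating those masses by sampling takes time exponential in the complexity being measured (Li and Xu, 2026).
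- **(I2)** *Estimated bounds require trust.* One can estimate the Rademacher complexity by fitting random signs. A heuristic optimizer underestimates it, so a worse optimizer claims a better bound.

We resolve both difficulties by letting a learning algorithm generate the flow and the prior. The algorithm is asked to recover $f$ from its own predictions at decreasing noise levels. Failures of the algorithm can make the certificate loose, but cannot make it invalid. Our contributions are as follows.

- **(C1)** We construct a fully observable certificate that is valid for every predictor and every learner (Theorem 1).
- **(C2)** With an exact learner, the certificate matches the Rademacher bound of any class up to an absolute constant. It also matches any valid predictor-dependent bound that uses only the input distribution (Theorem 2 and Corollary 1). It needs $O(\ln n)$ runs and $\tilde O(\sqrt n)$ *unlabeled* inputs. A test set of accuracy $n^{-1/2}$ needs order $n$ *labeled* examples.
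- **(C3)** No black-box certifier can improve the order of either budget (Theorems 3 and 4). In particular, any bounded number of runs loses a power of $n$.

Section 2 sets up the problem. Section 3 presents the certificate and compares it with earlier work. Section 4 gives the lower bounds, and Section 5 concludes. The full proofs of the theorems are in the appendices.

## 2 PROBLEM SETTING

We first recall how transportation bounds work, and then define the certification problem.

### 2.1 Transportation in Brief

Let $g_0,g_1,\dots,g_K$ be random predictors that approach $f$. Then
$$\Delta_S(f)=\Delta_S(g_0)+\sum_{k=1}^K\big[\Delta_S(g_k)-\Delta_S(g_{k-1})\big]+\big[\Delta_S(f)-\Delta_S(g_K)\big].$$
A change of measure bounds the $k$-th increment by about $V_k\sqrt{H_k/n}$. Here $V_k$ is the size of the step, and $H_k$ is the KL divergence between the law of the path so far and a prior. Miyaguchi's bound is a continuous-time version of this argument.

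**Our Focus.** The argument does not say how to choose the path or the prior. We want a choice for which $V_k$ and $H_k$ are observable and the sum is as small as possible.

### 2.2 Mathematical Formulation

**Conventions.** All maps are assumed measurable. The letter $C$ and the sign $\lesssim$ refer to absolute constants. We write $Ph$ for the expectation of $h$, and $P_Ih$ for its average over the points indexed by $I$. We put $\psi(w)=\min\{w^2,1\}$, and let $\mathrm{clip}_\sigma$ be the projection onto $[-\sigma,\sigma]$.

**Basic Notation and Assumptions.** The sample $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is i.i.d. from $P$, and $n$ is a multiple of four. A *predictor* is any function $f:\mathcal X\to[-1,1]$.

**Assumption 1.** *The loss has the form $\ell(f,z)=\ell(y,f(x))$, takes values in $[-1,1]$, and is 1-Lipschitz in $f(x)$.*

Thus $r(f)=P\ell(f)$ and $\hat r_S(f)=P_S\ell(f)$. Any loss with values in $[-1,1]$ fits this form if the whole observation is treated as the input and the loss value as the prediction. The "unlabeled" inputs below are then full observations.

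For a class $\mathcal F$ of predictors, a penalty $b:\mathcal F\to[0,\infty)$ and independent fair signs $\epsilon_i$, let
$$\mathfrak R_n(\mathcal F,b)=\mathbb E\sup_{s\in\mathcal F}\Big[\frac1n\sum_{i=1}^n\epsilon_is(x_i)-b(s)\Big].$$
The Rademacher complexity is $\mathfrak R_n(\mathcal F)=\mathfrak R_n(\mathcal F,0)$. For a confidence parameter $\delta\in(0,1)$ we write
$$\lambda=\ln(6/\delta),\qquad \varepsilon=\sqrt{\lambda/n},$$
and assume $\lambda\le n$. The classical uniform bound on $\Delta_S$ has order $\mathfrak R_n(\mathcal F)+\varepsilon$.

**Problem Statement.** The certifier has no description of the class. It can only run a learner.

**Definition 1 (Learner).** A *learner* is a map from finite lists $(x_i,t_i)_i$ in $\mathcal X\times\mathbb R$ to predictors. It may use a fresh random seed on each call. It is *exact* for $(\mathcal F,b)$ if it always returns a minimizer over $s\in\mathcal F$ of
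$$\sum_i|t_i-s(x_i)|+nb(s).$$
We omit $b$ when it is zero.

The learner is fixed before $S$ is drawn and sees only the list it is given. For example, it may not be initialized at $f$.

**Definition 2 (Certifier).** A *certifier* is a randomized algorithm that receives $S$, a predictor $f$, and a set $U$ of $u$ fresh unlabeled inputs. It calls a learner, possibly adaptively, and outputs $B\ge0$. It is *$\delta$-sound* if
$$\Pr\{\Delta_S(f)>B\}\le\delta$$
for every $P$, every learner, and every randomized training rule $S\mapsto f$.

We ask how small a sound certificate can be when the learner happens to be exact, and how many calls and unlabeled inputs this requires.

## 3 MAIN RESULT

Section 3.1 constructs the flow and Section 3.2 states the bounds. Section 3.3 discusses earlier work and sketches the proof.

### 3.1 Distillation Flow and Its Information

Fix a number of levels $K\ge1$. Draw $\theta$ uniformly from $[0,1]$ and set
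$$q=\max\{2,n^{1/K}\},\qquad \sigma_k=q^{1-k-\theta}/\varepsilon\quad(k\ge0).$$
These noise levels satisfy
$$\sigma_0\ge1/\varepsilon\ge\sigma_1,\qquad \sigma_K\le q\varepsilon.\tag{1}$$
Split $\{1,\dots,n\}$ uniformly at random into quarters $I_1,\dots,I_4$. Draw independent standard Cauchy variables $\zeta_{k,i}$ and form the synthetic labels
$$t_{k,i}=f(x_i)+\sigma_k\zeta_{k,i}.$$
All these draws are independent of $(S,f,U)$.

**Definition 3 (Distillation flow).** For $1\le a\le4$ and $1\le k\le K$, the *student* $s_k^a$ is the learner's output on $(x_i,t_{k,i})_{i\in I_a}$. The $a$-th flow starts at $g_0^a=0$ and moves pointwise by
$$g_k^a=g_{k-1}^a+d_k^a,\qquad d_k^a=\mathrm{clip}_{\sigma_k}\big(s_k^a-g_{k-1}^a\big).$$

Each $g_k^a$ takes values in $[-1,1]$. The construction uses $4K$ calls.

Flows 1 and 2 are used to predict each other's next labels. The following quantity measures how much better $f$ predicts those labels.

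**Definition 4 (Information of the flow).**
$$L_k=\sum_{j=1}^k\sum_{a=1}^2\sum_{i\in I_a}\ln\frac{\sigma_j^2+\big(t_{j,i}-g_{j-1}^{3-a}(x_i)\big)^2}{\sigma_j^2+\big(t_{j,i}-f(x_i)\big)^2}.$$

### 3.2 Transportation Certificate

Write $J=I_3\cup I_4$, $g_k=g_k^1$, $d_k=d_k^1$ and $L_k^+=\max\{L_k,0\}$. Define
$$B_1=2\varepsilon+\sum_{k=1}^K\left[\frac{P_Jd_k^2}{2\sigma_k}+\frac{4\sigma_k}{n}\big(L_k^++k+\lambda\big)\right]+(P_J+2P_U)|f-g_K|+\frac{4\lambda}{u}.\tag{2}$$
Define $B_2$ in the same way with $(I_1,I_2)$ and $(I_3,I_4)$ exchanged. The certificate is $B=(B_1+B_2)/2$.

**Theorem 1 (Soundness).** *For every $P$, every learner and every training rule, $\Delta_S(f)\le B$ with probability at least $1-\delta$.*

The size of $B$ is governed by how well the learner recovers $f$. Let $s_\sigma$ be its output on a uniformly random quarter $I$ of the inputs, with labels $f(x_i)+\sigma\zeta_i$ for independent standard Cauchy $\zeta_i$. Consider the area under its error curve,
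$$\int_0^\infty\mathbb E\,\psi\Big(\frac{s_\sigma(x)-f(x)}{\sigma}\Big)\,d\sigma.$$
Call this area $\mathcal A_{\rm in}$ when $x$ is a uniformly chosen training input outside $I$. Call it $\mathcal A_{\rm out}$ when $x$ is a fresh input.

**Theorem 2 (Tightness).** *The following hold for every $P$ and every training rule.*

*(i) For every learner,*
$$\mathbb EB\le Cn^{1/K}\big(\mathcal A_{\rm in}+\mathcal A_{\rm out}+\varepsilon\big)+4\lambda/u.$$

*(ii) If the learner is exact for $(\mathcal F,b)$ and $f\in\mathcal F$ almost surely, then*
$$\mathbb EB\le Cn^{1/K}\big(\mathbb E\,b(f)+\mathfrak R_n(\mathcal F,b)+\varepsilon\big)+4\lambda/u.$$

The proofs are in Appendices A and B.

Call a penalty $b$ *valid* if, for the loss $-yf(x)$ and labels that are independent fair signs,
$$\Pr\{\Delta_S(s)\le b(s)\text{ for all }s\in\mathcal F\}\ge1/2.$$
This is a weak requirement. It is met by any high-probability uniform bound that depends only on the predictor and the input distribution, and that holds for all label distributions under Assumption 1.

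**Corollary 1 (Optimal certificate).** *Take $K=\lceil\log_2n\rceil$ and $u=\lceil\sqrt{n\lambda}\rceil$, and let $f\in\mathcal F$. An exact learner for $\mathcal F$ gives*
$$\mathbb EB\le C\big(\mathfrak R_n(\mathcal F)+\varepsilon\big).$$
*For every valid $b$, an exact learner for $(\mathcal F,b)$ gives*
$$\mathbb EB\le C\big(\mathbb E\,b(f)+\varepsilon\big).$$

*Proof.* We have $n^{1/K}\le2$ and $\lambda/u\le\varepsilon$, which gives the first claim.

The supremum defining $\mathfrak R_n(\mathcal F,b)$ changes by at most $2/n$ when one pair $(x_i,\epsilon_i)$ changes. Its variance is therefore at most $1/n$ by the Efron–Stein inequality. If $b$ is valid, this supremum has a nonpositive median. A mean is within one standard deviation of any median, so $\mathfrak R_n(\mathcal F,b)\le n^{-1/2}\le\varepsilon$. ∎

**Remark (Interpretation).** Put $V_k^2=P_Jd_k^2$ and $H_k=L_k^++k+\lambda$. The $k$-th summand of (2) is a linearized form of $2V_k\sqrt{H_k/|J|}$, the chaining cost in Miyaguchi's bound.

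The variable $L_k$ is the log-density ratio of a posterior to a prior. Under the posterior, the synthetic labels are centered at $f$. Under the prior, the two flows label each other's inputs and never see $f$. The learner therefore defines the prior, whose density on the labels is explicit even when the learner is not understood.

**Remark (Why few unlabeled inputs suffice).** The only population quantity estimated from $U$ is $P|f-g_K|$. It is the mean of a bounded nonnegative variable, and we need it only up to a constant factor. At size $\varepsilon$, this takes $\lambda/\varepsilon$ points. Estimating a risk to additive accuracy $\varepsilon$ takes $\lambda/\varepsilon^2$ points.

**Remark (Neural networks).** For norm-constrained networks with outputs in $[-1,1]$, an exact learner matches every upper bound on the Rademacher complexity, such as that of Bartlett et al. (2017). Exact training is generally intractable. With stochastic gradient descent as the learner, Theorem 1 still holds, and Theorem 2(i) gives a sufficient condition for a small certificate.

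### 3.3 Comparison with Existing Bounds

**Chained PAC-Bayesian Bounds.** Audibert and Bousquet (2007), Miyaguchi (2019) and Li and Xu (2026) give multiscale bounds for deterministic predictors. They take the prior as given, and their distances involve the population or a ghost sample. Their $L^2$ chaining functionals also need not match the true uniform deviation; Li and Xu exhibit an unbounded gap for theirs. Our prior is constructed, every term is observed, and the result is within a constant of the Rademacher bound for every class.

**Liu and Zadik (2026).** This is the closest work in technique. They reprove the Bernoulli theorem of Bednorz and Latała (2014), and strengthen it to prescribed index laws, through estimation in Cauchy noise. They build on the Gaussian area identities of Zadik (2026) and Pathak and Zhivotovskiy (2026).

The use of Cauchy noise and the area inequality for leave-one-out absolute-loss regression are due to Liu and Zadik. Our Lemma 3 adapts their Lemmas 3.3 and 3.6 from a convex hull to a nonconvex penalized class. Their passage from estimation error to an upper bound uses Bayes posteriors and a minimax argument, and does not give a computable certificate. The certificate for arbitrary learners, its analysis with few unlabeled inputs, and the lower bounds are, to our knowledge, new.

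**Bounds Computed by Refitting.** Rademacher penalties (Koltchinskii, 2001; Bartlett and Mendelson, 2002) need only one fit, but that fit must be near-optimal. Wild refitting (Wainwright, 2025) assumes a non-expansiveness property of the estimator. Goldwasser et al. (2021) study untrusted provers for a different task, in which a verifier uses its own labeled data to check that a hypothesis is nearly optimal.

**Distillation and Coding.** Hsu et al. (2021) bound the risk of a network through a distilled network, whose complexity is then bounded analytically. Kääriäinen (2005) transfers risk bounds by measuring disagreement on unlabeled data. Using a learner's predictions as a code is the prequential idea (Blier and Ollivier, 2018), and requential coding applies it to teacher-generated data (see Finzi et al., 2026). We chain such a code across noise levels.

**Proof Sketch.** For soundness we use the single-draw change of measure of Blanchard and Fleuret (2007) and Catoni (2007). As in Mhammedi et al. (2019), each half of the sample supplies the prior for the other half, and the variance term is empirical.

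Tightness takes three steps:

1. A stopping argument, in the style of the decomposition theorems in Talagrand (2021), bounds the cost of the flow by the students' capped errors.
2. The area inequality bounds these errors on the training inputs.
3. Since $f$ depends on those inputs, we must still control $P|f-g_K|$. We do so with a second flow on a ghost sample, which exists only in the analysis.

## 4 THE COST OF CERTIFICATION

We now show that both budgets are necessary. In this section the labels are signs and $\ell(f,z)=-yf(x)$.

**Theorem 3 (Training runs).** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\delta=1/n$ and $1\le T\le\frac18\log_2n$. There is a finite input space on which, for every $\delta$-sound certifier making at most $T$ calls, one can find a distribution $P$, a finite class $\mathcal F$, an exact learner for $\mathcal F$ and a fixed $f\in\mathcal F$ such that*
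$$\mathbb EB\ge\frac{n^{1/(8T)}}{768}\big(\mathfrak R_n(\mathcal F)+\varepsilon\big).$$
*This holds even if the certifier knows the input distribution and can read $f$ and all the learner's answers in full.*

Theorem 2 achieves the factor $Cn^{4/T}$ with $T=4K$ calls. Hence a constant factor requires, and is achieved with, $\Theta(\ln n)$ calls.

The hard class has $2T$ scales, and each call can test at most one of them. A dishonest learner hides a much larger class at some untested scales. It uses the finer scales of a query as pointers to the hidden functions that it must return.

**Theorem 4 (Unlabeled inputs).** *Let $\mathcal X=[0,1]$ and $\delta\le1/4$. Consider a $\delta$-sound certifier that evaluates $f$ only at the inputs in $S$ and $U$, and makes any number of calls. There is a distribution for which, with $\mathcal F=\{0\}$, its exact learner and $f=0$,*
$$\mathbb EB\ge\frac18\min\Big\{1,\frac{\ln(1/(2\delta))}{u}\Big\}.$$

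Thus the term $\lambda/u$ in Theorem 2 cannot be removed. A certificate of order $\varepsilon\ll1$ needs $u\gtrsim\sqrt{n\lambda}$. Both theorems are proved in Appendix C.

## 5 CONCLUDING REMARKS

We have constructed a flow from empirical values whose transportation cost matches, up to a constant, the best uniform bound based on the input distribution. Its validity does not depend on the learner that generates it. Its numbers of training runs and unlabeled inputs are of optimal order.

The results have limits. The constant in Theorem 2 is not optimized, and we have not tested the certificate experimentally. We also have not determined the geodesics of Miyaguchi's metric; we compare instead with valid bounds directly. The exact exponent in $n^{\Theta(1/T)}$ remains open, as does the number of runs needed when $\delta$ is a fixed constant.

## A PROOF OF THEOREM 1

We first identify the prior, and then bound the increments of the flow.

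### A.1 Change of Measure

Let $\varphi_\sigma(w)=\sigma/(\pi(\sigma^2+w^2))$ be the Cauchy density. Let $\mathcal H$ collect $S$, $f$, $U$, $\theta$, the split and the learner's seeds. Fix $k$ and write $t=(t_{j,i})_{j\le k,\,i\in I_1\cup I_2}$.

We regard flows 1 and 2, up to level $k$, as functions of $t$. These functions depend only on $\theta$, the split, the seeds and the inputs indexed by $I_1\cup I_2$. The same is true of
$$\pi_k(t)=\prod_{j=1}^k\prod_{a=1}^2\prod_{i\in I_a}\varphi_{\sigma_j}\big(t_{j,i}-g^{3-a}_{j-1}(x_i)\big).$$

**Lemma 1.** *The function $\pi_k$ is a probability density. For every $F\ge0$,*
$$\mathbb E\big[F(t,\mathcal H)e^{-L_k}\mid\mathcal H\big]=\int F(t,\mathcal H)\,\pi_k(t)\,dt.$$

*Proof.* The function $g_{j-1}^a$ depends only on labels of levels below $j$. Integrating out levels $k,k-1,\dots,1$ in turn gives $\int\pi_k=1$. Given $\mathcal H$, the true density of $t$ is $\nu_k(t)=\prod_{j,i}\varphi_{\sigma_j}(t_{j,i}-f(x_i))$. By Definition 4, $e^{-L_k}=\pi_k/\nu_k$. ∎

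### A.2 Bounding the Increments

Condition on $\theta$, the split and the seeds. By Assumption 1,
$$(P-P_J)\ell(f)\le(P-P_J)\ell(g_0)+\sum_{k=1}^K(P-P_J)\big[\ell(g_k)-\ell(g_{k-1})\big]+(P+P_J)|f-g_K|.$$

*The initial term.* Since $|J|=n/2$, Hoeffding's inequality bounds the first term by $2\varepsilon$, except with probability $e^{-\lambda}$.

*The increments.* Let $v=(\ell(g_k)-\ell(g_{k-1}))/(2\sigma_k)$, so that $|v|\le|d_k|/(2\sigma_k)\le1/2$. Put
$$W_k=\sum_{i\in J}\big[Pv-v(z_i)-v(z_i)^2\big].$$
For fixed $t$, neither $v$ nor $\pi_k(t)$ depends on $f$ or on $(z_i)_{i\in J}$. For $|v|\le1/2$ we have $e^{-v-v^2}\le1-v$, and hence
$$Pe^{Pv-v-v^2}\le e^{Pv}(1-Pv)\le1.$$
Lemma 1 and Tonelli's theorem give $\mathbb Ee^{W_k-L_k}\le1$. By Markov's inequality, $W_k\le L_k+k+\lambda$ except with probability $e^{-k-\lambda}$. Multiplying by $2\sigma_k/|J|$, we obtain
$$(P-P_J)\big[\ell(g_k)-\ell(g_{k-1})\big]\le\frac{P_Jd_k^2}{2\sigma_k}+\frac{4\sigma_k}{n}(L_k+k+\lambda).$$

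*The remainder.* The function $h=|f-g_K|/2$ takes values in $[0,1]$ and is independent of $U$. From $e^{-h}\le1-h/2$ we get $\mathbb E\exp\{u(Ph/2-P_Uh)\}\le1$. Therefore
$$P|f-g_K|\le2P_U|f-g_K|+4\lambda/u,$$
except with probability $e^{-\lambda}$.

The failure probabilities sum to at most $3e^{-\lambda}=\delta/2$. Outside these events, $(P-P_J)\ell(f)\le B_1$. The same argument applies to the other half of the sample, and $\Delta_S(f)$ is the average of the two deviations. ∎

## B PROOF OF THEOREM 2

Section B.1 bounds the cost of the flow at one input, and Section B.2 deduces part (i). Sections B.3 and B.4 prove part (ii). Throughout, recall that $q\le2n^{1/K}$.

### B.1 Tracking a Target

**Lemma 2.** *Let $|c|\le\sigma_0$ and $s_0=g_0=0$, and let $s_1,\dots,s_K$ be real numbers. Put $d_k=\mathrm{clip}_{\sigma_k}(s_k-g_{k-1})$ and $g_k=g_{k-1}+d_k$. Define*
$$\Gamma=|g_K-c|+\sum_{k=1}^K\left[\frac{d_k^2}{\sigma_k}+\sigma_k\ln\Big(1+\frac{(g_{k-1}-c)^2}{4\sigma_k^2}\Big)\right],\qquad E=\sum_{k=0}^K\sigma_k\psi\Big(\frac{s_k-c}{\sigma_k}\Big).$$
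*Then $\Gamma\le64qE+\sigma_K$.*

*Proof.* Put $r_k=|s_k-c|$ and $e_k=\min\{r_k,\sigma_k\}^2/\sigma_k$, so that $E=\sum_ke_k$. Let $\kappa$ be the first index with $r_\kappa>\sigma_{\kappa+1}/2$, or $K+1$ if there is none.

For $1\le k<\kappa$ we have $|s_k-s_{k-1}|\le\sigma_k$. By induction, $g_k=s_k$ for all $k<\kappa$. For $1\le k\le\min\{\kappa,K\}$, it follows that
$$|d_k|\le\min\{r_k,\sigma_k\}+r_{k-1},\qquad r_{k-1}^2/\sigma_k=qe_{k-1}.$$
The $k$-th summand of $\Gamma$ is thus at most $2e_k+\frac94qe_{k-1}$. These summands total at most $4qE$. If $\kappa=K+1$, then $|g_K-c|\le\sigma_K$ and we are done.

Otherwise let $\rho=\min\{r_\kappa,\sigma_\kappa\}$. Then $\rho\ge\sigma_{\kappa+1}/2$, so $\rho\le2qe_\kappa$. We claim that $|g_\kappa-c|\le3\rho$.

- If $\kappa=0$ or $r_\kappa\le\sigma_\kappa/2$, then $g_\kappa=s_\kappa$ and the distance equals $\rho$.
- In the remaining case, $\rho\ge\sigma_\kappa/2$ and the distance is at most $r_{\kappa-1}+\sigma_\kappa\le\frac32\sigma_\kappa$.

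Since $\sum_{k>\kappa}\sigma_k\le2\sigma_{\kappa+1}\le4\rho$, we get $|g_k-c|\le7\rho$ for all $k\ge\kappa$. We also get $\sum_{k>\kappa}d_k^2/\sigma_k\le4\rho$. Using $\ln(1+w^2)\le2\sqrt w$ for $w\ge0$, the remaining logarithmic terms total at most
$$\sum_{k>\kappa}\sqrt{14\rho\sigma_k}\le\frac{\sqrt{28}\,\rho}{1-2^{-1/2}}\le19\rho.$$
Hence $\Gamma\le4qE+30\rho\le64qE$. ∎

### B.2 Arbitrary Learners

Let $\Gamma^a(x)$ be the quantity in Lemma 2 for $c=f(x)$ and $s_k=s_k^a(x)$. By (1), its term $e_0$ is at most $\varepsilon$. For every function $F\ge0$, a change of variables gives
$$\mathbb E_\theta\sum_{k=1}^K\sigma_kF(\sigma_k)\le\frac1{\ln q}\int_0^\infty F(\sigma)\,d\sigma.\tag{3}$$
If $a'\ne a$, then given $I_a$, a uniform index in $I_{a'}$ is uniform outside $I_a$. Lemma 2, (1) and (3) therefore yield
$$\mathbb EP_{I_{a'}}\Gamma^a\lesssim q(\mathcal A_{\rm in}+\varepsilon),\qquad \mathbb EP\Gamma^a\lesssim q(\mathcal A_{\rm out}+\varepsilon).\tag{4}$$

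The KL divergence between Cauchy laws with scale $\sigma$ and centers $c,c'$ is $\ln(1+(c-c')^2/(4\sigma^2))$ (Chyzak and Nielsen, 2019). Given $\mathcal H$ and the earlier levels, this is the mean of the corresponding term in Definition 4. Since $\sum_{k\ge j}\sigma_k\le2\sigma_j$, we obtain
$$\frac1n\,\mathbb E\sum_k\sigma_kL_k\le\frac12\,\mathbb E\big[P_{I_1}\Gamma^2+P_{I_2}\Gamma^1\big]\lesssim q(\mathcal A_{\rm in}+\varepsilon).\tag{5}$$

Next, $L_k^+\le L_k+e^{-L_k}$, and $\mathbb E[e^{-L_k}\mid\mathcal H]=1$ by Lemma 1. Also,
$$\frac1n\sum_k\sigma_k(1+k+\lambda)\lesssim\frac{\sigma_1\lambda}{n}\le\varepsilon.$$
Inserting these estimates into (2), and using the symmetry of the two halves, gives
$$\mathbb EB=\mathbb EB_1\le Cq(\mathcal A_{\rm in}+\varepsilon)+2\,\mathbb EP|f-g_K|+4\lambda/u.\tag{6}$$
Part (i) follows from $|f-g_K|\le\Gamma^1$ and (4).

### B.3 Area Inequality

From now on the learner is exact for $(\mathcal F,b)$. Put $R=\mathbb E\,b(f)+\mathfrak R_n(\mathcal F,b)$, which is nonnegative and may be assumed finite.

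The next lemma follows Liu and Zadik (2026). An integration by parts replaces their use of convexity.

**Lemma 3.** *Fix $x_1,\dots,x_N$ and $f\in\mathcal F$. Let $s_\sigma^{-i}$ be the learner's output on $(x_j,f(x_j)+\sigma\zeta_j)_{j\ne i}$. Then*
$$\sum_{i=1}^N\int_0^\infty\mathbb E\,\psi\Big(\frac{s_\sigma^{-i}(x_i)-f(x_i)}{\sigma}\Big)d\sigma\le4\pi\Big(nb(f)+\mathbb E_\epsilon\sup_{s\in\mathcal F}\Big[\sum_{j=1}^N\epsilon_js(x_j)-nb(s)\Big]\Big).$$

*Proof.* Write $\mathbf f=(f(x_j))_j$ and define
$$D(t)=\min_{s\in\mathcal F}\Big[\sum_j|t_j-s(x_j)|+nb(s)\Big],\qquad \Phi(\sigma)=\sigma\|\zeta\|_1-D(\mathbf f+\sigma\zeta).$$
Taking $s=f$ shows that $\Phi(0)\ge-nb(f)$. Since $|v|-|v-w|\le\mathrm{sgn}(v)w$,
$$\Phi(\sigma)\le\sup_s\Big[\sum_j\mathrm{sgn}(\zeta_j)\big(s(x_j)-f(x_j)\big)-nb(s)\Big].$$

The function $D$ is 1-Lipschitz in each coordinate, and so is differentiable almost everywhere. For almost every $(\sigma,\zeta)$,
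$$\Phi'(\sigma)=\sum_i\big[|\zeta_i|-\zeta_i\,\partial_iD(\mathbf f+\sigma\zeta)\big],$$
and each summand is nonnegative. The function $\Phi$ is Lipschitz in $\sigma$, and the signs of the $\zeta_j$ are independent and fair. Hence $\int_0^\infty\mathbb E\Phi'(\sigma)\,d\sigma$ is at most the quantity in the large parentheses of the statement.

It remains to bound each summand from below. Fix $i$, $\sigma$, the seed and $(\zeta_j)_{j\ne i}$. Let $h(w)$ be the value of $D(\mathbf f+\sigma\zeta)/\sigma$ at $\zeta_i=w$, and put
$$w_*=\big(s_\sigma^{-i}(x_i)-f(x_i)\big)/\sigma.$$
The function $h$ is 1-Lipschitz and is minimized at $w_*$. Indeed, $D$ is at least the minimum of the objective without its $i$-th term, and $s_\sigma^{-i}$ attains this value when $w=w_*$.

Suppose $w_*\ge0$; the other case is symmetric. Then
$$\begin{aligned}\mathbb E_{\zeta_i}\big[|\zeta_i|-\zeta_ih'(\zeta_i)\big]&\ge\frac1{\pi(1+w_*^2)}\int_0^{w_*}w\big(1-h'(w)\big)\,dw\\&=\frac1{\pi(1+w_*^2)}\Big[\frac{w_*^2}2+\int_0^{w_*}\big(h(w)-h(w_*)\big)\,dw\Big]\ \ge\ \frac{\psi(w_*)}{4\pi}.\end{aligned}$$
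Take expectations, sum over $i$ and integrate over $\sigma$. ∎

In the definition of $\mathcal A_{\rm in}$, let $i$ be the test index. Given $(S,f)$ and the set $I\cup\{i\}$, this index is uniform on that set, which has $n/4+1$ elements. Apply Lemma 3 to the set. By Jensen's inequality, the expected supremum can only increase when the sum is extended to all $n$ inputs. Therefore
$$\mathcal A_{\rm in}\le16\pi R.\tag{7}$$

### B.4 From the Sample to the Population

By (6) and (7), part (ii) follows from the next lemma.

**Lemma 4.** $\mathbb EP|f-g_K|\lesssim q(R+\varepsilon)$.

*Proof. Ghost sample.* Given the split, generate the observations in $J$ as follows. Draw independent observations $z_i^+,z_i^-$ and fair signs $\eta_i$ for $i\in J$. Set $z_i=z_i^{\eta_i}$ and $z_i'=z_i^{-\eta_i}$. Write $P_{J'}$ for the average over the $z_i'$. These observations are independent of $(f,g_K)$, so
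$$\mathbb EP|f-g_K|=\mathbb EP_{J'}|f-g_K|.$$

*Auxiliary flow.* Let $V$ be the array of the $n$ inputs $x_i^\pm$, with entries distinguished by position. Then $P_J+P_{J'}=2P_V$.

At each level $k$, label $V$ by $f$ plus fresh Cauchy noise of scale $\sigma_k$. At each entry, let $\tilde s_k$ be the prediction of the learner trained on the other $n-1$ entries. Define $\tilde d_k$, $\tilde g_k$ and $\tilde\Gamma$ entrywise as in Lemma 2, with target $f$. Define $\tilde L_k$ as in Definition 4, summing over $V$ and using the centers $\tilde g_{j-1}$. As functions of their labels, this flow and its prior density involve neither $\eta$ nor $f$.

The entries of $V$ are i.i.d. Lemma 3 with $N=n$, Lemma 2 and (3) bound $\tilde\Gamma$, and the argument for (5) bounds $\tilde L_k$:
$$\mathbb EP_V\tilde\Gamma\lesssim q(R+\varepsilon),\qquad \frac1n\,\mathbb E\sum_k\sigma_k\tilde L_k\le2\,\mathbb EP_V\tilde\Gamma.\tag{8}$$

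*Comparing the flows.* For $|\alpha|,|\beta|\le1/4$,
$$\tfrac12\big(e^{\beta-\alpha-4\alpha^2}+e^{\alpha-\beta-4\beta^2}\big)=e^{-2(\alpha^2+\beta^2)}\cosh\big(\beta-\alpha+2(\beta^2-\alpha^2)\big)\le1.\tag{9}$$
Indeed, the argument of $\cosh$ has absolute value at most $(\sqrt2+\frac12)\sqrt{\alpha^2+\beta^2}$, and $\cosh w\le e^{w^2/2}$.

On $V$, put $h_k=|g_k-\tilde g_k|$ and $v=(h_k-h_{k-1})/(8\sigma_k)$. Then $h_0=0$ and $|h_k-h_{k-1}|\le|d_k|+|\tilde d_k|$, so $|v|\le1/4$. Let
$$W_k=\sum_{i\in J}\big[v(x_i')-v(x_i)-4v(x_i)^2\big].$$
Apply the change of measure of Lemma 1 to both families of labels. Once these labels are fixed, neither $v$ nor the two prior densities depends on $\eta$ or $f$. Averaging over $\eta$ with (9) gives
$$\mathbb E\big[e^{W_k-L_k-\tilde L_k}\mid\theta\big]\le1.$$
Apply Jensen's inequality, multiply by $8\sigma_k/|J|$, sum over $k$ and average over $\theta$. This yields
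$$\mathbb E(P_{J'}-P_J)h_K\le\mathbb E\sum_k\Big[\frac{P_J(d_k^2+\tilde d_k^2)}{\sigma_k}+\frac{16\sigma_k}n(L_k+\tilde L_k)\Big]\lesssim q(R+\varepsilon),$$
where the last step uses (4), (5), (7) and (8).

Finally, the triangle inequality gives
$$P_{J'}|f-g_K|\le(P_{J'}-P_J)h_K+2P_V|f-\tilde g_K|+P_J|f-g_K|.$$
The last two terms are at most $2P_V\tilde\Gamma$ and $P_J\Gamma^1$. Their expectations are bounded by (8), (4) and (7). ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 3

We construct an honest experiment with an exact learner, and a dishonest experiment in which $f$ has a large deviation. We then show that the certifier too often cannot tell them apart. Throughout, $n$ is sufficiently large, uniformly in $T$.

Set
$$M=2T,\qquad Q=\lfloor n^{1/(8T)}\rfloor\ge2,\qquad H=\lceil n^{1/4}\rceil,\qquad \rho=\sqrt{MH/n},$$
$$H_j=HQ^{2(j-1)}\quad(j\le M+1),\qquad \beta_j=\tfrac14\sqrt{MH_{j+1}/n}\quad(j\le M).$$
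Since $H_{M+1}\le H\sqrt n$, we have $\beta_j^2\le1/2$. Also $\varepsilon\le\rho$ and $Q^{1-j}\beta_j=Q\rho/4$.

Inputs are uniform on $\mathcal X=[M]\times[n^3]$, and *block $j$* is $\{j\}\times[n^3]$. Labels are $y=w(x)$ for a uniformly random sign function $w$, drawn before the sample. A *word* is a sign function on a block. Every predictor below equals $Q^{1-j}$ times a word on block $j$. The unlabeled inputs are absorbed into the certifier's randomness.

**Step 1: The honest experiment.** For each $j$, draw a list $\mathcal C_j$ of $4^{H_j}$ independent uniform words, and a uniform position $p_j$ in that list. Let $\mathcal F$ consist of the predictors that use one word from each list. Let $f$ use the words $\mathcal C_j[p_j]$.

The absolute-loss objective separates over blocks. The exact learner chooses a best word in each block, breaking ties by earliest position. We call the chosen position the *winner*.

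Let $n_j$ be the number of sample points in block $j$. For every realization of the lists, Massart's finite-class bound gives
$$\mathfrak R_n(\mathcal F)\le\frac1n\sum_jQ^{1-j}\,\mathbb E\sqrt{2n_jH_j\ln4}\le2\rho.$$
Since $Q\ge n^{1/(8T)}/2$, it suffices to find a realization with $\mathbb EB\ge Q\rho/128$. Suppose there is none.

Markov's inequality then gives $B\le Q\rho/64$ with probability at least $1/2$. We have $\mathbb E\hat r_S(f)^2\le2/n$. Chebyshev's inequality also gives $\Pr\{\max_jn_j>2n/M\}\le M^2/n$. Hence the event
$$\mathcal E_0=\Big\{B\le Q\rho/64,\quad \hat r_S(f)\le4/\sqrt n,\quad \max_jn_j\le2n/M\Big\}$$
has probability at least $1/4$.

**Step 2: The dishonest experiment.** Draw $w$ and the lists as before, and draw a uniformly random subset $G\subseteq[M]$.

- For $j\notin G$, draw a uniform injection $\mu_j$ from $\{0,1\}^{H_j}$ into the positions of $\mathcal C_j$. Its values are the *marked* positions.
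- For $j\in G$, draw a uniform position $p_j$ and *hidden* words $D_j[\gamma]$, indexed by $\gamma\in\{0,1\}^{H_{j+1}}$. Given $w$, their entries are independent, and $D_j[\gamma](x)=-w(x)$ with probability $(1+\beta_j)/2$.

Write $\alpha|h$ for the first $h$ bits of a string $\alpha$. For $\alpha\in\{0,1\}^{H_{M+1}}$, let $f_\alpha$ use the word $\mathcal C_j[\mu_j(\alpha|H_j)]$ if $j\notin G$, and the word $D_j[\alpha|H_{j+1}]$ if $j\in G$.

The dishonest learner treats the blocks outside $G$ exactly as in Step 1. For $j\in G$, it looks for the largest $j'>j$ outside $G$ whose winner is marked, say $\mu_{j'}(\gamma)$. If there is one, it overwrites position $p_j$ of $\mathcal C_j$ with $D_j[\gamma|H_{j+1}]$. Otherwise it deletes that position. It then returns a best word of the modified list, with the same rule for ties. These modifications last for one call only.

Let $X_j$ be the set of distinct sample inputs in block $j$, and put
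$$\Lambda_\alpha=\prod_{j\in G}\prod_{x\in X_j}\frac1{1-\beta_j\,w(x)\,D_j[\alpha|H_{j+1}](x)},\qquad Z=2^{-H_{M+1}}\sum_\alpha\Lambda_\alpha.$$
The training rule selects $f=f_\alpha$ with probability proportional to $\Lambda_\alpha$. This is the likelihood-weighted selection used in soft covering (Cuff, 2013).

Let $\mathbb D$ be the law of this experiment. Soundness holds for each realization of the distribution, learner and training rule. Therefore
$$\mathbb D\{\Delta_S(f)>B\}\le1/n.\tag{10}$$

**Step 3: Planting.** Each $\Lambda_\alpha$ is a likelihood ratio, so $d\mathbb D^*=Z\,d\mathbb D$ defines a probability measure. Under $\mathbb D^*$, the string $\alpha$ is uniform, and the entries of its hidden words *at the sample inputs* are independent fair signs. Everything else is generated as before.

Fix $G$, $w$ and a sample with $\max_jn_j\le2n/M$. For two strings $\alpha,\alpha'$, let $j\ge1$ be the largest index with $\alpha|H_{j+1}=\alpha'|H_{j+1}$. If there is no such index, then $\mathbb E_{\mathbb D}\Lambda_\alpha\Lambda_{\alpha'}=1$. Otherwise,
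$$\mathbb E_{\mathbb D}\Lambda_\alpha\Lambda_{\alpha'}=\prod_{i\le j,\ i\in G}(1-\beta_i^2)^{-|X_i|}\le\exp\Big(\sum_{i\le j}\frac{H_{i+1}}4\Big)\le e^{H_{j+1}/3}.$$
The conditional second moment of $Z$ is thus at most
$$1+\sum_j2^{-H_{j+1}}e^{H_{j+1}/3}\le2.$$
The Cauchy–Schwarz inequality and (10) give
$$\mathbb D^*\Big\{\Delta_S(f)>B,\ \max_jn_j\le2n/M\Big\}\le\sqrt{2/n}.\tag{11}$$

**Step 4: Coupling the experiments.** Work under $\mathbb D^*$. For $j\notin G$, put $\bar{\mathcal C}_j=\mathcal C_j$ and $p_j=\mu_j(\alpha|H_j)$. For $j\in G$, let $\bar{\mathcal C}_j$ be $\mathcal C_j$ with the word of $f$ written at position $p_j$.

Given $G$, the tuple $(S,(\bar{\mathcal C}_j,p_j)_j)$ has exactly the law of the honest experiment. Indeed, the hidden words of $f$ consist of fair signs on the sample, by Step 3. They also consist of fair signs off the sample, because $w$ is uniform there and independent of $S$.

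Run the certifier twice with the same randomness: once with the dishonest learner, and once with the exact learner for the lists $\bar{\mathcal C}_j$. The second, honest, run is independent of $G$. It satisfies $\mathcal E_0$ with probability at least $1/4$.

For each call of the honest run, define its *top block* to be the largest $j$ whose winner is $p_j$, if one exists. Consider two further events.

- $\mathcal E_1$: no top block belongs to $G$, and $|G|\ge M/4$. There are at most $T$ top blocks and at least $T$ other blocks. Given the honest experiment, this event therefore has probability at least $2^{-T-1}$.
- $\mathcal E_2$: in no call of the honest run does a block $j\notin G$ have a marked winner other than $p_j$. Given $G$ and the honest experiment, the other marks form a uniform subset of the other positions. This event therefore fails with probability at most $TM2^{-H}$.

On $\mathcal E_1\cap\mathcal E_2$ the two runs coincide, by induction on the calls. Blocks outside $G$ are treated identically, so consider $j\in G$.

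- If the dishonest learner finds a mark, then $\mathcal E_2$ implies that it encodes a prefix of $\alpha$. The modified list is then $\bar{\mathcal C}_j$, and the answers agree.
- If it finds no mark, the honest winner in block $j$ is not $p_j$. Otherwise the top block would be at least $j$ and outside $G$, and would have supplied a mark. Deleting position $p_j$ therefore does not change the answer.

**Step 5: The deviation is large.** Given $G,w,S$ and $\alpha$, the entries of $f$ are independent under $\mathbb D^*$. The risk $r(f)=-P(wf)$ has conditional variance at most $n^{-3}$. Its conditional mean is
$$\frac1M\sum_{j\in G}Q^{1-j}\beta_j\Big(1-\frac{|X_j|}{n^3}\Big)\ge\frac{|G|}M\cdot\frac{Q\rho}8.$$
Let $\mathcal E_3$ be the event that $r(f)$ is at least this mean minus $n^{-1/2}$. By Chebyshev's inequality, it fails with probability at most $n^{-2}$.

On $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, the dishonest run satisfies
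$$\Delta_S(f)\ge\frac{Q\rho}{32}-\frac5{\sqrt n}>\frac{Q\rho}{64}\ge B,$$
where we used $\rho\sqrt n\ge n^{1/8}$. This intersection has probability at least
$$2^{-T-3}-TM2^{-H}-n^{-2}\ge n^{-1/8}/16,$$
which contradicts (11). ∎

### C.2 Proof of Theorem 4

Let the inputs be uniform on $[0,1]$ and let $y=-1$, so that $\ell(f,z)=f(x)$. The learner always returns $0$. Write $B_0$ for the certificate of $f=0$, and set
$$\gamma=\tfrac14\min\Big\{1,\frac{\ln(1/(2\delta))}u\Big\}.$$
Then $(1-2\gamma)^u\ge e^{-4\gamma u}\ge2\delta$.

Divide $[0,1]$ into $N$ equal cells. Let $D$ contain each cell independently with probability $2\gamma$. Consider the training rule that outputs the indicator of $D\setminus\{x_1,\dots,x_n\}$. Its deviation is the length of $D$, which is at least $\gamma$ with probability tending to one as $N\to\infty$.

If $U$ misses $D$, the certifier sees only zeros and outputs $B_0$. Given $S$, $U$ and the certifier's randomness, this has probability at least $2\delta$. Soundness therefore implies
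$$\delta\ge2\delta\Pr\{B_0<\gamma\}-o(1).$$
Letting $N\to\infty$ gives $\Pr\{B_0<\gamma\}\le1/2$, and hence $\mathbb EB_0\ge\gamma/2$. ∎
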